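# Split Complexity and the Smoothing of Noisy Data under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when noise can be removed from a recorded output sequence if each input may have been chosen in response to earlier noisy outputs. For uniformly bounded model classes, bounded martingale noise and an unknown input mechanism, we give a complexity measure whose vanishing is necessary and sufficient for smoothing at all noise levels. In Gaussian noise, least squares smooths such a class exactly when it is online learnable, and the same condition decides whether any estimator can tolerate modelling error. Without modelling error, and with known noise variance, other estimators can do more. For scalar inputs we give a polynomial-time estimator that attains the minimax rate in Gaussian noise for every convex class that is closed under nondecreasing changes of the input variable and contains a nonconstant function. For bounded monotone functions this rate is $n^{-2/5}$, and least squares is inconsistent. With two inputs, there is a class of finite VC dimension that no estimator can smooth.

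## 1 Introduction

Given inputs $x_t$ and outputs $y_t=m(x_t)+e_t$ for $t=1,\dots,n$, the smoothing problem is to estimate the values $m(x_t)$ using a model class $F$. Bartlett and Kulkarni [1] showed that least squares succeeds when the noise is not too strongly correlated with differences of models. They deduced that slowly growing covering numbers suffice for every input sequence. This conclusion needs the inputs to be independent of the noise. In a control loop or a sequential experiment they are not, and the inputs can steer the data so that a wrong model fits the noise. We study which classes can be smoothed in this situation.

We begin with a deterministic inequality, which splits the task of telling two models apart between tests on their two residual sequences. It leads to a quantity that we call split complexity. For bounded classes, bounded martingale noise and an unknown input mechanism, smoothing is possible at all noise levels if and only if this complexity vanishes (Theorem 9). We then show that, for bounded classes, online learnability is necessary and sufficient for three tasks (Theorem 10). These are smoothing by least squares in Gaussian noise, tolerating modelling error in Gaussian noise by any estimator, and smoothing a convex class in bounded noise of unknown distribution.

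With known variance the boundary lies elsewhere. For a scalar input, a penalized least squares estimator smooths step functions with $k$ pieces with error of order $\sqrt{k/n}$ (Theorem 13), although they are not online learnable. This yields minimax rates in Gaussian noise for convex shape constraints (Theorem 15). Feedback changes the rate of isotonic regression from $n^{-2/3}$ [2] to $n^{-2/5}$. With two inputs, finite VC dimension does not even guarantee consistency (Theorem 16).

The general characterization has two limitations. Split complexity is a variational quantity, and we do not reduce it to a combinatorial dimension. Also, its necessity is proved for families of noise distributions, and we do not characterize smoothing in Gaussian noise alone. The lower bounds in Theorems 10, 15 and 16 use only i.i.d. noise and a known deterministic controller.

The closest general theory is that of Rakhlin, Sridharan and Tewari [3]. They characterize uniform martingale laws of large numbers by the sequential fat-shattering dimension, the real-valued version of Littlestone's dimension [4] that governs online learning. Their theorem supplies the sufficiency part of Theorem 10. Linear regression with adaptive inputs goes back at least to Lai and Wei [5], and Khamaru et al. [6] show that adaptivity costs every estimator a logarithmic factor there. Block, Rakhlin and Shetty [7] analyze least squares for adaptive inputs with bounded conditional densities. We make no such assumption and allow all estimators. Building an estimator from pairwise tests is an idea of Le Cam and Birgé [8]. Our lower bounds use feedback coding schemes [9, 10] to make a fixed function imitate a memoryless source.

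## 2 Smoothing Problems under Feedback

Let $X$ be a set and $m:X\to\mathbb R$ a fixed target. We identify a function with its vector of values at $x_1,\dots,x_n$, and write $\|v\|_n^2=\frac1n\sum_t v_t^2$. The letter $C$ denotes universal constants.

**Definition 1** *The observations $y_t=m(x_t)+e_t$ are* feedback data *if, for some filtration $(\mathcal F_t)$, the input $x_t$ is $\mathcal F_{t-1}$-measurable, $e_t$ is $\mathcal F_t$-measurable, and $E[e_t\mid\mathcal F_{t-1}]=0$. The noise* has variance $\sigma^2$ *if $E[e_t^2\mid\mathcal F_{t-1}]=\sigma^2$. We use three noise families.*

- *In $\mathcal N(M)$, we require $|e_t|\le M$.*
- *In $\mathcal N(M,\sigma)$, where $0<\sigma\le M$, the noise also has variance $\sigma^2$.*
- *In $\mathcal G(\sigma)$, each $e_t$ is $N(0,\sigma^2)$ and independent of $\mathcal F_{t-1}$.*

An estimator maps $(x,y)$ to a vector $\hat f\in\mathbb R^n$. It may depend on $F$ and the noise family, but not on how the inputs are generated. As in [1], an *empirical estimator* minimizes $\|f-y\|_n$ over the closure of $F$ restricted to the inputs. We use uniform, in-expectation versions of the two goals of [1].

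**Definition 2** *A sequence of estimators* smooths $F$ *in a noise family $\mathcal N$ if the supremum of $E\|\hat f-m\|_n^2$, over $m\in F$ and all feedback data with noise in $\mathcal N$, tends to zero. We write $\mathcal E_n(F,\mathcal N)$ for the infimum of this supremum over estimators. The estimators* optimize over $F$ *if the supremum of*

$$E\Big[\|\hat f-m\|_n^2-\inf_{g\in F}\|g-m\|_n^2\Big],$$

*over all $m:X\to[-1,1]$ and all such data, tends to zero.*

A *controller* chooses $x_t$ as a deterministic function of $y_1,\dots,y_{t-1}$. A lower bound holds *for a known controller* if, for each $n$, there is one controller for which it applies even to estimators designed for that controller.

**Definition 3** *A complete binary tree with nodes labelled by pairs $(z,s)\in X\times\mathbb R$ is* $\gamma$-shattered *by $F$ if, for every path, some $f\in F$ has $f(z)\ge s+\gamma/2$ wherever the path turns right and $f(z)\le s-\gamma/2$ wherever it turns left. The* sequential fat-shattering dimension *at scale $\gamma$ is the supremum of the depths of such trees.*

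We assume that suprema and approximate minimizers over $F$ are measurable, as they can be taken to be when $X$ and $F$ are countable. This assumption is not needed for the lower bounds or in Section 5.

## 3 Deterministic Conditions

In this section the data and the number $\sigma$ are arbitrary.

**Definition 4** *A* splitting rule *assigns vectors $c,w\in\mathbb R^n$ to each $x\in X^n$ and each ordered pair $f,g\in F$, so that both vectors change sign when $f$ and $g$ are exchanged. With $h=f-g$ and $r=y-f$, define*

$$\Delta(f,g)=\sum_{t=1}^n\Big[(h_t-c_t)h_t-2(c_t+w_th_t)r_t-2w_t(r_t^2-\sigma^2)\Big],\qquad D(f)=\sup_{g\in F}\Delta(f,g).$$

Take $c=h$ and $w=0$, and let $f$ be the target. Then $D(f)$ is twice the largest correlation between the noise and a model difference, the quantity studied in [1]. Setting $w_t=-1$ instead removes time $t$ from this correlation and charges it to $g$. The price is a test on the squared residual.

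**Theorem 5** *If $\hat f\in F$ satisfies $D(\hat f)\le\inf_F D+\eta$, then $n\|\hat f-f\|_n^2\le D(f)+\eta$ for every $f\in F$.*

**Proof:** Let $r'=y-g=r+h$. The terms of $\Delta(f,g)+\Delta(g,f)$ at any one time add up to

$$2(h-c)h-2(c+wh)r+2(c-wh)r'+2w(r'^2-r^2)=2h^2 .$$

Hence $2n\|\hat f-f\|_n^2\le D(\hat f)+D(f)$. ∎

For $X=\mathbb R$ there is an effective way to split. A *block* is a nonempty set of times of the form $\{t:x_t\in A\}$, where $A$ is an interval. The *left parts* of a block $I$ are the blocks $\{t\in I:x_t\le z\}$, and its *right parts* are the blocks $\{t\in I:x_t\ge z\}$.

Let a block $G$ consist of the times $t_1<\dots<t_N$. Put $a_1=1/2$, and for $j\ge2$ let $a_j$ be the fraction of indices $i<j$ with $x_{t_j}<x_{t_i}$. Define

$$L_G(v)=\sum_j a_jv_{t_j},\qquad R_G(v)=\sum_j(1-a_j)v_{t_j}.$$

Thus each observation is shared between the two ends of $G$ according to its rank on arrival.

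**Definition 6** *For a block $I$ and a number $\mu$, put $r=y-\mu$ and define the* cost

$$\sum_{t\in I}(r_t^2-\sigma^2)+\max_G\Big[2L_G(\sigma^2-r^2)+\frac{4L_G(r)^2}{|G|}\Big]_+ +\max_G\Big[2R_G(\sigma^2-r^2)+\frac{4R_G(r)^2}{|G|}\Big]_+ .$$

*The first maximum is over left parts of $I$ and the second over right parts. A* step fit *$f$ is a partition of the times into blocks, with a value on each. Its cost $P(f)$ is the sum of the costs of its blocks. The* step estimator *minimizes $P$ over all step fits.*

The cost of a block is a maximum of at most $(n+1)^2$ quadratics in $\mu$. Each has leading coefficient at least $|I|/2$, because $-2s+4s^2/|G|\ge-|G|/4$ for all $s$. So the estimator exists, and dynamic programming over the $O(n^2)$ blocks computes it with polynomially many arithmetic operations and square roots. Its only parameter is $\sigma$.

**Theorem 7** *The step estimator satisfies $n\|\hat f-f\|_n^2\le4P(f)$ for every step fit $f$.*

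**Proof:** For step fits $f,g$, put $r=y-f$, $r'=y-g$ and $h=f-g$. Then

$$h^2=(r^2-\sigma^2)+(r'^2-\sigma^2)+2(\sigma^2-rr').$$

Consider a nonempty intersection $G=I\cap I'$ of a block of $f$ and a block of $g$. The sum of $\sigma^2-rr'$ over $G$ is $L_G(\sigma^2-rr')+R_G(\sigma^2-rr')$.

The set $G$ is a left part of $I$ or of $I'$. Suppose it is a left part of $I$. Since $h$ is constant on $G$ and $rr'=r^2+hr$,

$$2L_G(\sigma^2-rr')\le 2L_G(\sigma^2-r^2)+\frac{4L_G(r)^2}{|G|}+\frac{|G|h^2}{4}.$$

Otherwise the same bound holds with $r'$ in place of $r$. Treat $R_G$ in the same way. Each end of each block is used at most once, so

$$\sum_t h_t^2\le P(f)+P(g)+\frac12\sum_t h_t^2.$$

Take $g=\hat f$ and use $P(\hat f)\le P(f)$. ∎

## 4 Smoothing with Martingale Noise

In this section $F$ is a nonempty class of $[-1,1]$-valued functions. Let $\epsilon_t,\epsilon'_t$ be independent uniform signs. A *tree* specifies each $x_t$ as a function of the signs before time $t$.

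**Definition 8** *For $\lambda>0$, the* split complexity *of $F$ is*

$$S_n(F,\lambda)=\inf_{(c,w)}\ \sup_{f\in F}\ \sup_{\text{trees}}\ \frac1n\,E\sup_{g\in F}\sum_{t=1}^n\Big[(h_t-c_t)h_t+\lambda\epsilon_t(c_t+w_th_t)+\lambda\epsilon'_tw_t\Big],$$

*where $h=f-g$ and the infimum is over splitting rules. Restricting to rules with $w=0$ defines $S_n^0(F,\lambda)$.*

The rule $c=h$, $w=0$ shows that $0\le S_n\le S_n^0\le\lambda\mathcal R_n(F)$. Here

$$\mathcal R_n(F)=\sup_{\text{trees}}\frac1nE\sup_{f\in F}\sum_t\epsilon_tf(x_t)$$

is the sequential Rademacher complexity of [3].

**Theorem 9** *For all $0<\sigma\le M$,*

$$\mathcal E_n(F,\mathcal N(M,\sigma))\le S_n(F,2M+2M^2).\tag{1}$$

*Conversely, for $\lambda>0$, $B=4\lambda+8$ and $1\le d\le n$,*

$$S_n(F,\lambda)\le4\,\mathcal E_d\big(F,\mathcal N(B+1,B/\sqrt2)\big)+\frac{10d^2}{\sqrt n}.\tag{2}$$

*Hence $F$ can be smoothed in every $\mathcal N(M,\sigma)$ if and only if $S_n(F,\lambda)\to0$ for every $\lambda$. The same statements hold for unknown variance, with $S_n^0$, $\mathcal N(M)$ and $\mathcal N(B+1)$.*

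**Proof:** We first prove (1). Fix a rule and use the estimator of Theorem 5. It suffices to bound $ED(f)$ for the target $f$, whose residual is $e$. Put $\lambda=2M+2M^2$. Given the data, draw the pairs $(\epsilon_t,\epsilon_t')$ independently, with probabilities

$$\frac14\Big(1-\frac{2e_t}{\lambda}\epsilon_t-\frac{2(e_t^2-\sigma^2)}{\lambda}\epsilon_t'\Big).$$

The conditional means of $\lambda\epsilon_t$ and $\lambda\epsilon'_t$ are $-2e_t$ and $-2(e_t^2-\sigma^2)$. By Jensen's inequality, $ED(f)$ is at most the expectation of the supremum over $g$ in Definition 8.

That supremum is a function of the inputs and signs alone. Given $\mathcal F_{t-1}$ and the earlier signs, the pair at time $t$ is uniform. Backward induction on $t$ therefore bounds the expectation by its supremum over trees. This proves (1). For unknown variance, omit the term in $\epsilon'_t$ from the probabilities.

To prove (2), we construct a rule from an estimator. Put $\sigma^2=B^2/2$. Fix an estimator for $d$ observations, clipped to $[-1,1]$, whose worst-case error in $\mathcal N(B+1,\sigma)$ is $\eta$.

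*Step 1: replacing the estimator by bets.* This is the superhedging construction of game-theoretic probability [11]. For a target $f$ and input $z$, let the output lie in $Y=\{-B,0,B\}$, with probabilities

$$\frac{\sigma^2+f(z)^2\pm Bf(z)}{2B^2}$$

for $\pm B$. This distribution has mean $f(z)$ and variance $\sigma^2$, so its noise is allowed.

For a history $H$ of at most $d$ input-output pairs, let $V^f(H)\in[0,4]$ be the supremum of the expected final error over all strategies for the remaining inputs. Then $V^f(\emptyset)\le\eta$, and $V^f(H)\ge EV^f(H,z,\cdot)$ for every $z$. Since $Y$ has three points, we can write

$$q^f(H,z;y):=V^f(H,z,y)-EV^f(H,z,\cdot)=\phi^f(H,z)\,r+\psi^f(H,z)\,(r^2-\sigma^2),$$

where $r=y-f(z)$. Taking differences over $Y$ gives $|\psi^f|\le4/B^2$ and $|\phi^f|\le2/B+8/B^2$. Both are at most $4/B$.

Along any complete history, telescoping shows that the error for $f$ is at most $\eta+\sum_{i\le d}q_i^f$. Given $f$, $g$ and $d$ inputs, choose the outputs in turn to minimize $q_i^f+q_i^g$, taking the smallest minimizer. This choice is symmetric in $f$ and $g$. The errors of one estimate for the two targets add up to at least $\frac12\|f-g\|_d^2$, so

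$$\sum_{i=1}^d\min_{y\in Y}(q_i^f+q_i^g)\ge\tfrac12\|f-g\|_d^2-2\eta.\tag{3}$$

*Step 2: averaging over subsequences.* Let $l=\lfloor n/d\rfloor$, and cut the first $dl$ times into $d$ consecutive periods of length $l$. Select one time uniformly and independently from each period, and apply Step 1 to the selected inputs.

For $t$ in period $i$, let $\phi_t$ be $2d$ times the average of $\phi^f(H,x_t)$ over the selections in earlier periods, where $H$ is the resulting history. Define $\psi_t$ likewise, and define $\phi'_t,\psi'_t$ using $g$. With $r=y-f(x_t)$ and $r'=y-g(x_t)$, put

$$Q_t(y)=\phi_tr+\psi_t(r^2-\sigma^2)+\phi'_tr'+\psi'_t(r'^2-\sigma^2).$$

The minimum of an average is at least the average of the minima. So (3) gives

$$\sum_{t\le dl}\min_YQ_t\ge\sum_{t\le dl}h_t^2-4\eta n.\tag{4}$$

For fixed $f$, the competitor $g$ affects $\phi_t$ only through the outputs in $H$. Fix a tree, a period and the earlier selections. There are at most $3^d$ choices of these outputs. For each choice, $\sum_t\epsilon_t\phi^f(H,x_t)$ over the period is a martingale with $l$ increments bounded by $4/B$. By Azuma's exponential bound, the expected maximum over the choices is at most $(4/B)\sqrt{2ld\log3}$. The same holds with signs reversed, and for $\psi$. Averaging over selections and summing over periods gives

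$$\lambda\,E\sup_g\sum_{t\le dl}(-\epsilon_t\phi_t-\epsilon'_t\psi_t)\le\frac{16\lambda d^2}{B}\sqrt{2n\log3}\le6d^2\sqrt n.\tag{5}$$

*Step 3: the rule.* For $t>dl$ set $c_t=w_t=0$. At the other times, dropping the index, set

$$c=\frac{\phi'-\phi}2,\qquad w=\frac{\psi'-\psi}2,\qquad u=\frac{\phi+\phi'}2+wh,\qquad v=\frac{\psi+\psi'}2 .$$

Then $(c,w)$ is a splitting rule, $c+wh=u-\phi$, and $w=v-\psi$. Also $Q=ch+K$, where

$$K(y)=u(r+r')+v(r^2+r'^2-2\sigma^2).$$

Let $\omega=\max_YK-\min_YK$. We have

$$K(B)-K(-B)=4B\big(u-v(f+g)\big),\qquad K(B)+K(-B)-2K(0)=4B^2v.$$

Therefore $|u|+|v|\le\omega/(4B)+3\omega/(2B^2)\le\omega/B$.

Under the weights $(\frac14,\frac12,\frac14)$ on $Y$, the mean of $K$ is $-u(f+g)+v(f^2+g^2)\le2(|u|+|v|)$. This mean is also at least $\min_YK+\omega/4$. Hence

$$\min_YK\le(2-B/4)(|u|+|v|)=-\lambda(|u|+|v|).\tag{6}$$

Combining (4) and (6), and using $h_t^2\le4$ for $t>dl$, gives

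$$\sum_{t=1}^n(h_t-c_t)h_t\le4\eta n+4d-\lambda\sum_{t\le dl}(|u_t|+|v_t|).$$

The last sum absorbs the terms $\lambda(\epsilon_tu_t+\epsilon'_tv_t)$ in Definition 8, and (5) bounds the remaining sign terms. This proves (2). Letting $n\to\infty$ and then $d\to\infty$ gives the stated equivalence.

For unknown variance, use $Y=\{-B,B\}$ with probabilities $(1\pm f(z)/B)/2$. Then we can take $\psi^f=0$, so $w=v=0$. Inequality (6) holds because $\min_YK\le-2(B-1)|u|$. The rest is unchanged. ∎

Thus, if a class can be smoothed at all these noise levels, the estimators of Theorem 5 can do it. We next identify tasks for which the stronger condition $\mathcal R_n(F)\to0$ is necessary.

**Theorem 10** *For any $\sigma>0$, the following are equivalent.*

1. *The sequential fat-shattering dimension of $F$ is finite at every scale.*
2. *Empirical estimators optimize over $F$ in $\mathcal G(\sigma)$.*
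3. *Some sequence of estimators optimizes over $F$ in $\mathcal G(\sigma)$.*
4. *Some sequence of empirical estimators smooths $F$ in $\mathcal G(\sigma)$.*

*If $F$ is convex, these are also equivalent to:*

5. *$F$ can be smoothed in $\mathcal N(2)$.*

*When condition 1 fails, the failures of the others occur for a known controller and i.i.d. noise.*

We need two lemmas. The first is a real-valued form of a theorem of Shelah and Hodges. See [12] for the binary case and [13, 14] for real-valued versions.

**Lemma 11** *If condition 1 fails, there are $\alpha\ne\beta$ in $[-1,1]$ with the following property. For every $N$ there are $z_1,\dots,z_N\in X$ and $f_0,\dots,f_N\in F$ such that $f_j(z_i)$ is within $1/N$ of $\beta$ for $i>j$, and within $1/N$ of $\alpha$ for $i\le j$.*

**Proof:** Suppose arbitrarily deep trees are $\gamma$-shattered. Divide $[-1,1]$ into finitely many cells of length at most $\eta$. We use the fact that a sufficiently deep binary tree, coloured with a fixed number of colours, contains a monochromatic embedded complete subtree of any prescribed depth [12].

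Take any function $g$ in the current class, and pass to a deep subtree on which $g$ stays in one cell, with midpoint $\mu$. Let $(z,s)$ label its root. If $\mu\le s$, keep the right subtree and the functions with $f(z)\ge s+\gamma/2$. Otherwise keep the left subtree and the functions with $f(z)\le s-\gamma/2$. The retained functions shatter the retained tree.

Repeating gives arbitrarily long sequences $(g_i,z_i)$ with $|g_i(z_j)-g_j(z_i)|\ge\gamma/2-\eta$ for $i<j$. By Ramsey's theorem, we may assume that the cells of these two values are the same for all pairs $i<j$. Keep the even-numbered functions and the odd-numbered points. Letting $\eta\to0$ and using compactness gives $\alpha$ and $\beta$. ∎

For $\xi,\theta\in(0,1)$, let $T_\theta(\xi)$ equal $\beta$ if $\xi>\theta$ and $\alpha$ otherwise. The second lemma describes Horstein's scheme.

**Lemma 12 ([9, 10])** *Let $\alpha\neq\beta$, let $\theta$ be uniform on $(0,1)$, and let the target be $T_\theta$, with i.i.d. noise that has a density. For $p\in(0,1)$, the* $p$-search *chooses $\xi_t$ as the smallest $p$-quantile of $\theta$ given the earlier outputs. Its outputs are i.i.d., distributed as $\alpha+(\beta-\alpha)Z+e$, where $Z$ is Bernoulli($p$) and independent of $e$. Moreover,*

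$$\Pr(\xi_t>\theta\mid y_1,\dots,y_t)=q(y_t),\qquad\text{where } q(y)=\Pr(Z=1\mid y).$$

*For Gaussian noise the inputs are almost surely distinct.*

**Proof:** The posterior of $\theta$ has a density. So $\{\xi_t>\theta\}$ has conditional probability exactly $p$, whatever the past. This and Bayes' rule give the first two claims. For Gaussian noise the density is positive, and the posterior probability of $\{\theta<\xi_s\}$, for $s\le t$, is strictly monotone in $y_t$. It equals $p$ with probability zero, so $\xi_{t+1}\ne\xi_s$. ∎

**Proof (of Theorem 10):** By [3], condition 1 is equivalent to $\mathcal R_n(F)\to0$. An empirical estimator satisfies

$$\|\hat f-m\|_n^2-\|g-m\|_n^2\le\frac2n\sum_te_t(\hat f_t-g(x_t))$$

for all $g\in F$. For noise in $\mathcal N(M)$, the replacement by signs used for (1) bounds the expected supremum of the right side by $4M\mathcal R_n(F)$. For Gaussian noise, truncation at $M$ adds at most $4E[|e|1\{|e|>M\}]$. So condition 1 implies all the others.

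Suppose condition 1 fails. We argue in an ideal model whose class contains the thresholds $T_\theta$ and the constants $\alpha,\beta$. To return to $F$, use Lemma 11 to replace $\xi$ by $z_{\lceil N\xi\rceil}$, $T_\theta$ by $f_{\lceil N\theta\rceil}$, and the constants by $f_N,f_0$. This changes $T_\theta(\xi)$ by at most $1/N$ unless $|\xi-\theta|\le1/N$. All noises below have densities. So for fixed $n$, the law of $(\theta,y)$ converges to the ideal law in total variation as $N\to\infty$. Once the controller is fixed, an estimate is a function of $y$ and can be clipped to $[-1,1]$. The lower bounds therefore transfer to $F$.

*Condition 4 fails.* Let the target be the constant $\alpha$. The controller runs ordinary bisection, treating each output as whichever of $\alpha,\beta$ is closer. Some threshold agrees with all these decisions. Its squared distance from $y$ tends to $E\min\{e^2,(e-\beta+\alpha)^2\}<\sigma^2$, whereas $\|y-\alpha\|_n^2\to\sigma^2$. For every empirical estimator,

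$$\|\hat f-\alpha\|_n\ge\|y-\alpha\|_n-\|y-\hat f\|_n$$

thus stays bounded away from zero with probability tending to one.

*Condition 5 fails.* Run the $\frac12$-search for noise uniform on $[-1,1]$. By Lemma 12, the data have the same law in the following two experiments. In the first, the target is $T_\theta$. In the second, it is the constant $(\alpha+\beta)/2$, which is available by convexity, and the noise has an additional independent fair term $\pm(\beta-\alpha)/2$. The targets differ by $|\beta-\alpha|/2$ at every input. So one experiment has error at least $(\beta-\alpha)^2/16$.

*Condition 3 fails.* Rescale so that $\alpha=0$ and $\beta=1$, and run the $p$-search. As $p\to0$, we have $Eq(y)^2/p=E[q(y)\mid Z=1]\to0$. Choose $p$ with $Eq(y)^2\le p/4$.

In the first experiment the target is $T_\theta$. Write $g_t=T_\theta(\xi_t)$, and let $\rho$ be the expected error, which here is also the excess error.

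In the second experiment, the target has independent Bernoulli($p$) values at $z_1,\dots,z_N$, drawn in advance. As $N\to\infty$, the inputs are distinct with probability tending to one, so the data have the same limiting law as before. The posterior mean of $m(x_t)$ is then $q_t=q(y_t)$. Comparison with the constant $0$ shows that the excess error is at least

$$\frac1n\sum_tE[\hat f_t^2-2\hat f_tq_t].$$

This expression depends only on the law of the data, so we may evaluate it in the first experiment. There,

$$\hat f_t^2-2\hat f_tq_t\ge g_t-2g_tq_t-2|\hat f_t-g_t|\,|g_t-q_t|,$$

with $Eg_t=p$, $Eg_tq_t=Eq_t^2\le p/4$ and $E(g_t-q_t)^2\le p$. The second excess error is therefore at least $p/2-2\sqrt{p\rho}$. One of the two excess errors is at least $p/64$. ∎

For convex classes, then, $S_n^0(F,\lambda)\to0$ for all $\lambda$ exactly when $\mathcal R_n(F)\to0$. The next section shows that $S_n$ behaves differently.

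## 5 Applications to Systems in Closed Loop

We first consider an unknown static response to a scalar input. This includes a known linear system, with known initial state, followed by an unknown nonlinearity.

**Theorem 13** *Let $X=\mathbb R$. Consider feedback data with any target $m$, whose noise has variance $\sigma^2$ and satisfies $E[e_t^6\mid\mathcal F_{t-1}]\le\kappa\sigma^6$. For every $k$, and every fixed function $f$ that is constant on each of $k$ intervals partitioning $\mathbb R$, the step estimator satisfies*

$$E\|\hat f-m\|_n^2\le C\,E\|f-m\|_n^2+C_\kappa\,\sigma^2\sqrt{k/n},$$

*where $C_\kappa$ depends only on $\kappa$. It also satisfies $E\|\hat f-m\|_n^2\le C\sigma^2$.*

Under feedback, an unweighted sum of the noise over a left part can be of order $n$. The next lemma shows that the rank weights prevent this.

**Lemma 14** *Fix an interval $A$, and put $I=\{t:x_t\in A\}$ and $\nu=E|I|$. Let $\zeta_t$ be martingale differences with $E[|\zeta_t|^q\mid\mathcal F_{t-1}]\le K^q$. With maxima over left parts $G$ of $I$ (and equal to zero if $I$ is empty),*

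$$E\max_G|L_G(\zeta)|\le CK\sqrt\nu\quad\text{if }q=3,\qquad E\max_G\frac{L_G(\zeta)^2}{|G|}\le CK^2\nu^{1/3}\quad\text{if }q=6 .$$

*The same bounds hold for $R_G$ and right parts.*

**Proof:** For $s\in I$, list in time order the $\zeta_t$ with $t>s$, $t\in I$ and $x_t<x_s$. Membership in this list is predictable and does not involve $G$. Let $M_s(J)$ be the maximum of $|\zeta_s|$ and the absolute values of the partial sums of the list with at most $J$ terms.

Burkholder's inequality [15] bounds the $q$th moment of the maximum of a martingale by a constant times the $(q/2)$th moment of its sum of squared increments. With at most $J$ increments, Hölder's inequality then gives

$$E\big[1\{s\in I\}M_s(J)^q\big]\le CK^qJ^{q/2}\Pr(s\in I).$$

So the quantity $W(J)=\big(J^{-1}\sum_{s\in I}M_s(J)^q\big)^{1/q}$ satisfies

$$(EW(J)^q)^{1/q}\le CK\nu^{1/q}J^{1/2-1/q}.\tag{7}$$

Let a left part $G$ have times $t_1<\dots<t_N$. For $j\ge2$ put

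$$U_j=\frac1{j-1}\sum_{i<j}\ \sum_{i<l\le j}1\{x_{t_l}<x_{t_i}\}\,\zeta_{t_l},$$

and put $U_1=0$. Summation by parts gives

$$L_G(\zeta)=\tfrac12\zeta_{t_1}+U_N+\sum_{j=2}^{N-1}\frac{U_j}{j}.$$

Because $G$ is a left part, every time in the list of $t_i$ belongs to $G$. Thus $U_j$ is an average of partial sums of $j-1$ different lists, each with at most $j-1$ terms. If $J$ is the power of two with $J/2<j-1\le J$, Hölder's inequality gives $|U_j|\le2W(J)$. Also $|\zeta_{t_1}|\le W(1)$. Summing over $J\in\{1,2,4,\dots\}$,

$$|L_G(\zeta)|\le5\sum_{J<2|G|}W(J).\tag{8}$$

For $q=3$, combine (7) and (8) with Hölder's inequality and $\Pr(|I|>J/2)\le2\nu/J$. This gives

$$E\max_G|L_G(\zeta)|\le CK\sum_J\min\{1,2\nu/J\}^{2/3}\nu^{1/3}J^{1/6}\le CK\sqrt\nu .$$

For $q=6$, (8) gives $|L_G(\zeta)|/\sqrt{|G|}\le C\sum_JJ^{-1/2}W(J)$. By (7), the right side has $L^6$ norm at most $CK\nu^{1/6}\sum_JJ^{-1/6}\le CK\nu^{1/6}$.

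For right parts, use the lists defined by $x_t\ge x_s$. ∎

**Proof (of Theorem 13):** Consider first the step fit with one block for each distinct input, and with the values of $m$. Its cost is at most $C\sum_t(e_t^2+\sigma^2)$. Theorem 7 gives the last claim, so we may assume $k\le n$.

Put $b_t=m(x_t)-f(x_t)$, which is predictable, and assume $E\sum_tb_t^2<\infty$. The residual of $f$ is $r=e+b$, and $E\sum_t(r_t^2-\sigma^2)=E\sum_tb_t^2$. Define

$$\zeta_t=\sigma^2-e_t^2-2e_tb_t1\{|b_t|\le\sigma\}.$$

These are martingale differences with conditional third absolute moments at most $C_\kappa\sigma^6$. For a left part $G$ of a block $I$ of $f$,

$$L_G(\sigma^2-r^2)\le L_G(\zeta)+2\sum_{t\in I}|e_tb_t|1\{|b_t|>\sigma\},\qquad \frac{L_G(r)^2}{|G|}\le\frac{2L_G(e)^2}{|G|}+2\sum_{t\in I}b_t^2 .$$

The same holds for right parts, and $E[|e_tb_t|1\{|b_t|>\sigma\}]\le Eb_t^2$.

Let $\nu_j$ be the expected number of inputs in the $j$th interval. Lemma 14, applied to $\zeta$ and to $e$, gives

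$$EP(f)\le25\,E\sum_tb_t^2+C_\kappa\sigma^2\sum_{j=1}^k\big(\nu_j^{1/2}+\nu_j^{1/3}\big).$$

Since $\sum_j\nu_j=n\ge k$, the last sum is at most $2\sqrt{kn}$. Theorem 7 and the triangle inequality finish the proof. ∎

Call a class $F$ of real functions on $\mathbb R$ a *shape class* if it is convex and contains $f\circ\varphi$ whenever $f\in F$ and $\varphi:\mathbb R\to\mathbb R$ is nondecreasing. Say that $f$ has *$k$ jumps of size $\delta$* if there are points

$$z_1<z_1'\le z_2<z_2'\le\dots\le z_k<z_k'$$

with $|f(z_j')-f(z_j)|\ge\delta$ for all $j$. Let $\delta_k$ be the supremum of such $\delta$ over $f\in F$.

**Theorem 15** *Let $F$ be a shape class with $\delta_1^2\ge\sigma^2/\sqrt n$. Let $k$ be the largest integer in $\{1,\dots,n\}$ with $\delta_k^2\ge\sigma^2\sqrt{k/n}$. Then*

$$\frac{\sigma^2}{40}\sqrt{\frac kn}\ \le\ \mathcal E_n(F,\mathcal G(\sigma))\ \le\ C\sigma^2\sqrt{\frac kn}.$$

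*The upper bound is attained by the step estimator, which does not depend on $F$. The lower bound holds for a known controller.*

**Proof:** If $k=n$, the upper bound is the last claim of Theorem 13. Otherwise put $\delta^2=\sigma^2\sqrt{(k+1)/n}$, so that $\delta>\delta_{k+1}$. For $m\in F$, count the largest number of jumps of size $\delta$ within $(-\infty,x]$. This count is nondecreasing in $x$ and is at most $k$. On each of its level sets, $m$ varies by at most $\delta$. So $m$ is uniformly within $\delta$ of a step function with at most $k+1$ pieces, and Theorem 13 applies.

For the lower bound, put $\tau^2=\frac12\sigma^2\sqrt{k/n}$ and choose $f\in F$ with $k$ jumps of size $\tau$. Write $d_j=f(z'_j)-f(z_j)$ and $\mu_j=(f(z_j)+f(z_j'))/2$. Use the cells $(j-1,j]$ for $j=1,\dots,k$, with the first and last extended to cover $\mathbb R$.

On cell $j$, let the target be either *flat*, equal to $\mu_j$, or *split*, equal to $\mu_j-\frac\tau2\operatorname{sign}d_j$ up to the point $j-1+\theta_j$ and to $\mu_j+\frac\tau2\operatorname{sign}d_j$ beyond it.

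Every such target is in $F$. To see this, choose a random nondecreasing map $\varphi$ as follows. On a flat cell, it is constantly $z_j$ or constantly $z'_j$, with equal probabilities. On a split cell, it steps from $z_j$ to $z'_j$ at the threshold with probability $\tau/|d_j|$, and otherwise behaves as on a flat cell. The target is the finite convex combination $E[f\circ\varphi]$.

Choose the cell types by independent fair coins, and the $\theta_j$ independently and uniformly. The controller spends $n_j\le2n/k$ steps in cell $j$, where $\sum_jn_j=n$, and runs the $\frac12$-search for the split case there. The data from different cells are independent.

By Lemma 12, the outputs in cell $j$ are i.i.d. given its type. Their law is $N(\mu_j,\sigma^2)$ if it is flat, and the equal mixture of $N(\mu_j\pm\tau/2,\sigma^2)$ if it is split. Put $s=\tau/(2\sigma)$. As in the usual calculation for signal detection [16], the likelihood ratio of one output has second moment $\cosh(s^2)\le e^{s^4/2}$. The $\chi^2$ divergence for the cell is therefore at most $e^{1/64}-1$, and the total variation distance is less than $1/5$.

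Couple the two cases so that all the data agree with probability at least $4/5$. The two targets differ by $\tau/2$ throughout the cell. When the data agree, their sums of squared errors on the cell add up to at least $n_j\tau^2/8$. The Bayes error there is thus at least $n_j\tau^2/20$. Summing over cells and dividing by $n$ proves the bound. ∎

These targets have at most $2k$ pieces, so the order $\sqrt{k/n}$ in Theorem 13 cannot be improved.For nondecreasing functions into $[0,1]$ we have $\delta_k=1/k$. For fixed $\sigma$, the minimax error is therefore of order $n^{-2/5}$, with no logarithmic factor. This class contains all thresholds. So Theorem 10 shows that least squares is inconsistent for it, and that no estimator smooths it in $\mathcal N(2)$. For functions with $p$-variation at most one, where $p\ge1$, we have $\delta_k=k^{-1/p}$ and the rate is $n^{-2/(4+p)}$.

The restriction to one input cannot be dropped.

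**Theorem 16** *Let $F$ consist of the indicators of the sets $A\times\mathbb R$ and $\mathbb R\times A$, where $A$ is an interval. Let the noise be i.i.d. with mean zero, variance $\sigma^2$ and a known density $\pi$, and put $b=\frac12\int\min\{\pi(y),\pi(y-1)\}\,dy$. For a known controller, every estimator has worst-case error at least*

$$\Big(1-\frac1n\Big)\frac{b^2}{16\sigma^2+4}.$$

**Proof:** The controller runs three $\frac12$-searches with $\alpha=0$ and $\beta=1$. The first uses only the odd times, and its query $\xi$ is the first input coordinate at those times. The second uses only the even times, and sets the first coordinate to $2-\xi$. The third uses all times and sets the second coordinate.

Let $\theta_1,\theta_2,\theta_3$ be independent and uniform on $(0,1)$. In one experiment, the target is the indicator of $(\theta_1,2-\theta_2)\times\mathbb R$. In the other, it is the indicator of $\mathbb R\times(\theta_3,1)$. By Lemma 12 the data have the same law in both.

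For $t<n$, consider $E[m(x_t)(y_{t+1}-\frac12)]$. In the first experiment it is zero, because the odd and even searches are independent. In the second, given $y_1,\dots,y_t$, the events $\{m(x_t)=1\}$ and $\{m(x_{t+1})=1\}$ are nested and have probabilities $q_t=q(y_t)$ and $\frac12$. The expectation is then

$$E\big[\min\{q_t,\tfrac12\}-q_t/2\big]=\tfrac12E\min\{q_t,1-q_t\}=b/2 .$$

For any estimator, clipped to $[0,1]$, the quantity $E[\hat f_t(y_{t+1}-\frac12)]$ is the same in both experiments. By the Cauchy–Schwarz inequality, its two root mean square errors at time $t$ add up to at least $b/\sqrt{4\sigma^2+1}$. Squaring and averaging over the experiments and times gives the bound. ∎

Here $b>0$ for Gaussian noise and for noise uniform on $[-1,1]$. The class has VC dimension at most four, and it is the union of two classes that Theorem 13 smooths. For two-valued classes and known variance, the condition of Theorem 9 therefore lies strictly between finite Littlestone dimension and finite VC dimension.

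## References

[1] P. L. Bartlett and S. R. Kulkarni. The complexity of model classes and smoothing noisy data. In *Proc. 35th IEEE CDC*, 1996.

[2] C.-H. Zhang. Risk bounds in isotonic regression. *Annals of Statistics*, 30:528–555, 2002.

[3] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.

[4] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[5] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10:154–166, 1982.

[6] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

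[7] A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. In *Proc. COLT*, 2024.

[8] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, 42:273–325, 2006.

[9] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Information Theory*, 9:136–143, 1963.

[10] O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Information Theory*, 57:1186–1222, 2011.

[11] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[12] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *Proc. STOC*, 2019.

[13] C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In *Proc. STOC*, 2022.

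[14] A. Anderson and M. Benedikt. From learnable objects to learnable random objects. arXiv:2504.00847, 2025.

[15] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

[16] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
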